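# Tracking with prescribed performance for non-minimum phase mechanical systems by vibration inside the funnel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider underactuated mechanical systems with relative degree two, sign-definite high-frequency gain and possibly unstable zero dynamics. The applied forces grow at most linearly in the velocities. A vibration of the output, however small its amplitude, pushes the passive coordinates along a vector field that depends only on the inertia and on the placement of inputs and outputs. Suppose that a Lyapunov function certifying exponential stability of this field is known, and that its Jacobian at the equilibrium has distinct real eigenvalues. We construct a causal position and velocity feedback which uses no further model information. It keeps both the tracking error and the passive coordinates in prescribed funnels, with all signals bounded, for every reference in $\mathcal W^{2,\infty}$, every bounded disturbance and every initial velocity. For a single input the non-strict Lyapunov inequality is necessary, and a model system shows that the eigenvalue condition cannot be weakened. Using total positivity, we verify both conditions near the straight configuration of every planar arm with slender links, one motor at the base and any number of passive joints, the output being the linearized end-effector angle. For the two-link arm of Berger and Lanza the result covers their entire configuration domain.

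## 1. Introduction

Funnel control [12, 6] confines a tracking error to a prescribed time-varying set without a model of the plant. Its standing hypothesis is stability of the internal dynamics. Berger [4] went beyond this hypothesis for linear systems by passing to a new output and a new reference. That design needs a model of the unstable internal dynamics and the entire future of the reference, and disturbances must not enter the unstable part. Preview is also used in stable inversion [10]. For linear plants some such restriction is unavoidable, because unstable zeros limit the transient performance of any controller [16].

The nonlinear case was named as a long-term aim by Berger and Lanza [7]. They applied the design of [4] to the linearized internal dynamics of a two-link arm, tested it numerically, and left feasibility proofs open. The extension to multibody systems in [5] also linearizes the internal dynamics.

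We show that a term lost in this linearization can remove the limitation. The internal dynamics of a mechanical system depend quadratically on $\dot y$, whereas a funnel constrains only $y$. A vibration of the output inside an arbitrarily narrow funnel can therefore exert an arbitrarily large mean force on the passive coordinates. This force acts along a single ray and vanishes at the target configuration. Nevertheless, under the assumptions of Section 2, it suffices to control any number of passive coordinates.

The mean force is classical. It stabilizes the pendula of Kapitza [13] and Acheson [1], and it underlies the averaged potential of Baillieul [2] and Bullo [9]. Bressan and Rampazzo [8] interpreted the quadratic term as a curvature and used it for model-based stabilization of equilibria. Martínez, Cortés and Bullo [14] obtained model-based approximate tracking when the input fields and their symmetric products span the tangent space. Recently, Wang, Tan and Pu [18] observed numerically that a dither can stabilize the internal dynamics of a system with relative degree one. They noted that the required amplitude may conflict with accurate tracking.

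Our controller also draws on three known ideas: damping by modulation of a stiffness [3], the fictitious damping created by an accelerating time scale, cf. [17], and a gain that is raised at thresholds [15]. The new results are the feasibility theorem, the damping lemma for unknown modes on which it rests, the converse statements, and the verification of the assumptions for arms with any number of links. We are not aware of an earlier proof of causal funnel tracking for such arms, even with two links.

Norms are Euclidean and $\|\cdot\|_\infty$ is the essential supremum on $\mathbb R_{\ge0}$. The space $\mathcal W^{2,\infty}$ consists of the functions that are bounded together with two weak derivatives. Arguments of linear and bilinear maps are sometimes written in square brackets.

### 1.1. System class

Let $q=(y,\theta)\in\mathbb R^m\times\Theta$, where $y$ is the output, $\theta$ collects the passive coordinates, and $\Theta\subseteq\mathbb R^k$ is an open neighborhood of $0$. We consider

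$$
\begin{aligned}
\ddot y&=f_1(d,q,\dot q)+\Gamma(q)u,\\
\ddot\theta&=A(q)\ddot y+N(q)[\dot q,\dot q]+f_2(d,q,\dot q),
\end{aligned}\tag{1}
$$

with input $u(t)\in\mathbb R^m$ and a measurable bounded disturbance $d$. Throughout, we assume:

- $f_1,f_2,\Gamma$ are locally Lipschitz, and $\Gamma+\Gamma^\top$ is positive definite;
- $A$ is $\mathcal C^2$, and $N(q)$ is a symmetric bilinear map that is $\mathcal C^1$ in $q$;
- $\|f_2(d,q,\dot q)\|/(1+\|\dot q\|)$ is bounded when $(d,q)$ ranges over a compact set.

No stability is required of the second equation in (1), and $d$ may act on it directly.

The main example is a Lagrangian system

$$
M(q)\ddot q+C(q)[\dot q,\dot q]=B(q)u+F(d,q,\dot q),\qquad M^{-1}B=\begin{bmatrix}\Gamma\\ A\Gamma\end{bmatrix},\tag{2}
$$

with smooth $M,B$ and the Coriolis term $C$ belonging to $M$. The force $F$ is locally Lipschitz and satisfies the growth bound imposed on $f_2$. It may contain springs, gravity, viscous friction of either sign and external loads. With $\Pi=[-A,\ I_k]$ we obtain (1) with $N=-\Pi M^{-1}C$ and $f_2=\Pi M^{-1}F$.

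### 1.2. Control objective

Let $\Phi$ be the set of $\varphi\in\mathcal C^1(\mathbb R_{\ge0}\to\mathbb R)$ with $\varphi,\dot\varphi$ bounded and $\inf\varphi>0$. The size of $\theta$ is measured by a function $V\in\mathcal C^2(\Theta\to\mathbb R)$. We require that $V(0)=0$, that $V>0$ elsewhere, that $V''(0)$ is positive definite, and that $\Omega=\{V\le1\}$ is compact.

Let $y_{\rm ref}\in\mathcal W^{2,\infty}$, $e=y-y_{\rm ref}$, and $\varphi_0,\varphi_1\in\Phi$ with $\varphi_1\ge1$. Assuming that

$$
\varphi_0(t)\|e(t)\|<1,\qquad \varphi_1(t)V(\theta(t))<1\tag{3}
$$

holds at $t=0$, we seek a feedback that maintains (3) for all $t\ge0$ and keeps $q,\dot q,u$ bounded. Thus $m$ inputs must impose prescribed performance on $m+k$ coordinates. The controller measures $e,\dot e,\theta,\dot\theta$ and has no preview.

### 1.3. Organization of the present paper

Section 2 states the assumptions. Section 3 contains the controller and the main result, Theorem 3.2. Section 4 treats necessity and the size of the input. Manipulators are studied in Section 5, and Section 6 concludes.

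## 2. Trackability assumptions

The variable $p=\dot\theta-A(q)\dot y$ removes $\ddot y$ from the internal dynamics:

$$
\dot\theta=p+A(q)\dot y,\qquad \dot p=\hat N(q)[\dot q,\dot q]+f_2(d,q,\dot q).\tag{4}
$$

Here $\hat N$ is the symmetric bilinear map with $\hat N[\dot q,\dot q]=N[\dot q,\dot q]-(A'(q)[\dot q])\dot y$. Fix a unit vector $v\in\mathbb R^m$, the direction of vibration, with $v=1$ if $m=1$. Set

$$
X=(v,Av),\qquad K=\hat N[X,X],\qquad Lp=2\hat N[X,(0,p)].
$$

The maps $K(q)\in\mathbb R^k$ and $L(q)\in\mathbb R^{k\times k}$ are $\mathcal C^1$. We assume the following.

**(A1)** For each compact $\mathcal Y\subset\mathbb R^m$ there is $c>0$ such that
$$V'(\theta)K(y,\theta)\le-cV(\theta)\qquad\text{on }\mathcal Y\times\Omega.$$

**(A2)** For each $y$, the matrix $\Lambda(y)=\partial_\theta K(y,0)$ has $k$ distinct real eigenvalues.

Expanding (A1) at $\theta=0$ shows that $K(y,0)=0$ and that $\Lambda(y)$ is Hurwitz. The eigenvalues in (A2) are therefore negative.

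**Remark 2.1.** (i) Assumption (A1) asks for stability of the first-order system $\dot\theta=K(y,\theta)$, in place of stability of the zero dynamics. For $k=1$, (A2) is automatic.

(ii) Neither assumption involves $f_1$ or $f_2$. For (2) we have $(A'[X])v=\Pi X'[X]$, and hence
$$K=-\Pi\big(X'[X]+M^{-1}C[X,X]\big)=-\Pi\nabla_XX,$$
where $\nabla_XX$ is the covariant derivative for the metric $M$.

(iii) If $m=1$ and $B$ is constant, then $Y=M^{-1}B$ is a gradient field for this metric. Thus $\nabla_YY=\frac12M^{-1}\nabla U$ with $U=B^\top M^{-1}B$, cf. [9]. Since $X=Y/\Gamma$ and $\Pi Y=0$, it follows that

$$
K=-\frac1{2\Gamma^2}\,\Pi M^{-1}\nabla U.\tag{5}
$$

## 3. Controller design and feasibility

As in [4], a funnel controller is applied to a modified reference. Here that reference is $y_{\rm ref}+vw$, where $w$ is a scalar vibration generated by feedback.

Put $a=\|\dot\varphi_0/\varphi_0\|_\infty$ and $\mu=1-\varphi_1(0)V(\theta(0))\in(0,1]$. Choose $\kappa$ with $\varphi_0(0)\|e(0)\|<\kappa<1$. Then choose $\lambda>a$ large and $\delta\in(0,1]$ small, so that

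$$
\varphi_0(0)\Big\|e(0)+\frac{\dot e(0)}\lambda\Big\|<\kappa,\qquad \frac{\kappa\lambda}{\lambda-a}+\delta\|\varphi_0\|_\infty<1.\tag{6}
$$

The input is

$$
\boxed{\ \tilde e=e-vw,\qquad \sigma=\tilde e+\frac{\dot{\tilde e}}\lambda,\qquad u=-\frac{\sigma}{\kappa^2-\varphi_0^2\|\sigma\|^2}.\ }\tag{7}
$$

The signal $w$ is generated in stages $n=2,3,\dots$, which begin at times $t_n$. We initialize $t_2=0$, $w(0)=\dot w(0)=0$ and $\omega(0^-)=1+\|\dot\theta(0)\|$. At time $t_n$ we set $\omega_n=n^3\omega(t_n^-)$ and $h=\delta n^{-4}$, and reset $\tau=\psi=\zeta=0$. During stage $n$,

$$
\boxed{\begin{aligned}
\dot\tau&=\omega,\qquad \omega=\omega_n\exp\big(n\min\{\tau,n^2\}\big),\\
\dot\zeta&=\begin{cases}0,&\tau<n^2,\\ \omega\,\big(nV(\theta)-\zeta\big),&\tau\ge n^2,\end{cases}\qquad\quad \dot\psi=\frac{\omega}{h(1+\zeta)},\\
w(t)&=w(t_n)+\dot w(t_n)(t-t_n)e^{-\omega_n(t-t_n)/\delta}+\sqrt2\,h(1-\cos\psi).
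\end{aligned}}\tag{8}
$$

The stage ends at the first time $t_{n+1}$, if there is one, at which

$$
\varphi_1V(\theta)=1-\frac{\mu}{\sqrt n}\qquad\text{or}\qquad\|\dot\theta\|=n\omega.\tag{9}
$$

By construction, $w$ and $\dot w$ are continuous across stages, and $\dot w$ is an explicit function of the controller state.

Each stage has two phases. For $\tau<n^2$ the frequency rises, which drags $\theta$ along the flow of $K$ towards $0$. Afterwards the frequency is modulated by the filtered signal $\zeta$, which damps the remaining oscillation. The following lemma shows that this one scalar signal damps all modes, without knowledge of their frequencies or shapes. Resonances between distinct frequencies are allowed.

**Lemma 3.1.** *Let $W\in\mathbb R^{k\times k}$ be positive definite, and let $\mathcal L$ be a compact set of matrices with $k$ distinct negative eigenvalues. There are $T,\epsilon>0$ with the following property. Let $x=(\xi,\eta)\in\mathbb R^{2k}$ and $\zeta\ge0$ be absolutely continuous on $[0,\tau^*]$, with $\|x(0)\|\le\epsilon$ and $\zeta(0)=0$. Suppose that, whenever $\|x\|\le1$, the equations*

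$$
\xi'=\eta,\qquad \eta'=\frac{\Lambda(\tau)\xi}{(1+\zeta)^2},\qquad \zeta'=\xi^\top W\xi-\zeta\tag{10}
$$

*hold up to errors of norm at most $\epsilon$. Here $\Lambda(\cdot)$ is continuous, takes values in $\mathcal L$, and varies by at most $\epsilon$ on every interval of length at most $T$. Then $\|x\|<1$ on $[0,\tau^*]$.*

*Proof.* We first consider (10) without errors and with constant $\Lambda\in\mathcal L$. All constants are uniform over $\mathcal L$, and they depend on $T$ only where indicated.

Let $\Lambda b_j=-\nu_j^2b_j$ with $\|b_j\|=1$ and $0<\nu_1<\dots<\nu_k$. Write $\xi=\sum\xi_jb_j$ and $\eta=\sum\eta_jb_j$, and set $W_{il}=b_i^\top Wb_l$ and $E_j=\xi_j^2+\eta_j^2/\nu_j^2$. Then

$$
E_j'=2\xi_j\eta_j\big(1-(1+\zeta)^{-2}\big)=4\zeta\xi_j\eta_j+O(\zeta^2\|x\|^2).
$$

Let $x(0)=O(\rho)$ and $0\le\zeta(0)=O(\rho^2)$ with $\rho$ small, and put $r_j=E_j(0)^{1/2}$. On $[0,T]$, the function $x$ differs by $O_T(\rho^3)$ from the solution with $\zeta$ replaced by $0$. That solution has $\xi_j=r_j\cos\vartheta_j$, where $\vartheta_j'=\nu_j$. Consequently
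$$\zeta=\zeta_*+O(\rho^2e^{-\tau})+O_T(\rho^4),$$
where $\zeta_*$ is the trigonometric polynomial that solves

$$
\zeta_*'+\zeta_*=\sum_{i,l}W_{il}r_ir_l\cos\vartheta_i\cos\vartheta_l.
$$

It follows that

$$
E_j(T)-E_j(0)=-2\nu_jr_j^2\int_0^T\zeta_*\sin2\vartheta_j\,d\tau+O(\rho^4)+O_T(\rho^6).
$$

We split $\zeta_*$ according to the pair $(i,l)$.

- For $i=l=j$ the term is $\frac12W_{jj}r_j^2\Big(1+\frac{\cos2\vartheta_j+2\nu_j\sin2\vartheta_j}{1+4\nu_j^2}\Big)$. It contributes $-T\frac{W_{jj}\nu_j^2}{1+4\nu_j^2}r_j^4+O(\rho^4)$.
- The other terms with $i,l\le j$ have frequencies at most $\nu_j+\nu_{j-1}$. These stay uniformly away from $2\nu_j$, so the terms contribute $O(\rho^4)$.
- Every remaining term contains a factor $r_l$ with $l>j$, and we bound it by its absolute value.

Hence there are $c_0,C_0>0$, depending only on $\mathcal L$ and $W$, such that

$$
E_j(T)-E_j(0)\le T\Big(-c_0r_j^4+C_0\|r\|^3\sum_{l>j}r_l\Big)+O(\rho^4)+O_T(\rho^6).\tag{11}
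$$

The coupling in (11) is triangular, so it can be absorbed by weights. By Young's inequality there is $C_1$ with
$$\beta C_0\|r\|^3r_l\le\frac{c_0}{4k^2}\sum_ir_i^4+C_1\beta^4r_l^4\qquad\text{for all }\beta>0.$$
Choose successively $\beta_1,\dots,\beta_k\ge1$ with $c_0\beta_l\ge2C_1\sum_{j<l}\beta_j^4$, and put $E_\Lambda=\sum\beta_jE_j$. This is a positive definite quadratic form in $x$ that depends continuously on $\Lambda$. Summing (11) with these weights gives, for some $c_1>0$,

$$
E_\Lambda(T)\le E_\Lambda(0)-c_1TE_\Lambda(0)^2+O(\rho^4)+O_T(\rho^6).\tag{12}
$$

Fix $C_2$ with $4\xi^\top W\xi\le C_2E_\Lambda$, and consider initial values in
$$\mathcal S_\Lambda=\{E_\Lambda\le\rho^2,\ 0\le\zeta\le C_2\rho^2\}.$$
Choose first $T\ge1$ large and then $\rho$ small, in particular so that $s\mapsto s-c_1Ts^2$ increases on $[0,\rho^2]$. Then $E_\Lambda\le2\rho^2$ and $\|x\|\le\frac12$ on $[0,T]$. By (12) and the equation for $\zeta$,

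$$
E_\Lambda(T)\le\rho^2-\rho^4,\qquad \zeta(T)\le\big(e^{-T}+\tfrac12\big)C_2\rho^2\le\tfrac9{10}C_2\rho^2.
$$

Now admit the errors and the variation of $\Lambda$. The right-hand side of (10) is Lipschitz on $\{\|x\|\le1,\ \zeta\ge0\}$. By Gronwall's lemma, a solution that starts in $\mathcal S_{\Lambda(iT)}$ at time $iT$ stays within $O_T(\epsilon)$ of the unperturbed solution with frozen $\Lambda$, up to time $\min\{(i+1)T,\tau^*\}$. For small $\epsilon$ it therefore satisfies $\|x\|<1$ there. If $(i+1)T\le\tau^*$, it ends in $\mathcal S_{\Lambda((i+1)T)}$, by the margins above and uniform continuity of $\Lambda\mapsto E_\Lambda$. Since $(x(0),0)\in\mathcal S_{\Lambda(0)}$ for small $\epsilon$, induction on $i$ completes the proof. ∎

**Theorem 3.2.** *Let (1) satisfy (A1) and (A2). Let $y_{\rm ref}\in\mathcal W^{2,\infty}$ and $\varphi_0,\varphi_1\in\Phi$ with $\varphi_1\ge1$, and suppose that (3) holds at $t=0$. Then, for every bounded disturbance and every initial velocity, the closed-loop system (1), (6)–(9) has a unique solution on $\mathbb R_{\ge0}$, and*

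1. *only finitely many stages occur;*
2. *the signals $q,\dot q,u,w,\dot w,\omega,\zeta$ are bounded;*
3. *$\sup_{t\ge0}\varphi_0\|e\|<1$ and $\sup_{t\ge0}\varphi_1V(\theta)<1$.*

The variables $\tau$ and $\psi$ are clocks. Only $\min\{\tau,n^2\}$ and $\psi$ modulo $2\pi$ enter the controller.

*Proof.* **Step 1: each stage is well posed.** By (9) and the initialization, stage $n$ begins with

$$
\varphi_1V(\theta)\le1-\frac\mu{\sqrt{n-1}},\qquad \|\dot\theta\|\le(n-1)\,\omega(t_n^-).\tag{13}
$$

So neither threshold in (9) has been reached, and $\theta\in\Omega$ during the stage. Hence $0\le\zeta\le n$.

From (8) we have $|\dot w|\le|\dot w(t_n)|+\sqrt2\,\omega$. Induction on $n$ gives

$$
|\dot w|\le2\omega,\qquad|\dot w(t_n)|\le2n^{-3}\omega_n,\qquad \omega\ge n^3.\tag{14}
$$

Therefore $|w(t)-w(t_n)|\le3\delta n^{-3}$ in stage $n$, and summation over $n\ge2$ yields $|w|\le\delta$.

Within a stage the closed loop is a Carathéodory differential equation, locally Lipschitz on the set where $s:=\varphi_0\|\sigma\|<\kappa$. There $\dot{\tilde e}=\lambda(\sigma-\tilde e)$ implies
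$$\tfrac{d}{dt}\big(\varphi_0\|\tilde e\|\big)\le-(\lambda-a)\varphi_0\|\tilde e\|+\lambda\kappa.$$
Thus, in all stages,

$$
\varphi_0\|\tilde e\|\le\frac{\kappa\lambda}{\lambda-a},\qquad\|\dot{\tilde e}\|\le\frac{2\lambda}{\inf\varphi_0}.\tag{15}
$$

By (6), $\varphi_0\|e\|$ stays below a constant less than $1$, and $y$ remains in a compact set $\mathcal Y$ that does not depend on $n$.

In a fixed stage $\omega$ is bounded, and hence so are $q,\dot q$ and $\ddot w$. We have $\lambda\dot\sigma=\Gamma u+g$ with the bounded function
$$g=f_1-\ddot y_{\rm ref}-v\ddot w+\lambda\dot{\tilde e}.$$
Let $\Gamma+\Gamma^\top\ge2\gamma_0I>0$ on $\mathcal Y\times\Omega$. Since $u$ is a negative multiple of $\sigma$,

$$
\dot s\le\frac{\varphi_0}{\lambda}\big(\lambda a\|\sigma\|+\|g\|-\gamma_0\|u\|\big)\qquad\text{where }\sigma\ne0.\tag{16}
$$

As $s\to\kappa$ we have $\|u\|\to\infty$ uniformly in $t$. So $s$ stays bounded away from $\kappa$, and $u$ is bounded during the stage. The solution therefore continues until (9) occurs, or for all time.

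It remains to show that stage $n$, if reached, never ends when $n$ is large. All three assertions then follow. In the rest of the proof, the constants in $O(\cdot)$ are independent of $n$ and $t$.

**Step 2: averaging.** Primes on signals now denote derivatives with respect to $\tau$. Put

$$
P=\frac p\omega,\qquad b=\frac1{1+\zeta},\qquad\varsigma=\sqrt2\,b\sin\psi,\qquad\gamma=\frac{\omega'}\omega .
$$

Thus $\gamma=n$ for $\tau<n^2$ and $\gamma=0$ afterwards. By (13)–(15), $P=O(n^{-2})$ at $\tau=0$. By (14), (15) and $\dot y=\dot y_{\rm ref}+\dot{\tilde e}+v\dot w$,

$$
y'=\varsigma v+O(n^{-3}),\qquad q'=\varsigma X+(0,P)+O(n^{-3}).\tag{17}
$$

We work on the maximal initial part of the stage on which $\|P\|\le1$. There $q'=O(1)$, so the second event in (9), which reads $\|\theta'\|=n$, cannot occur for large $n$. From (4) and the growth bound on $f_2$ we obtain

$$
P'=-\gamma P+\varsigma^2K+\varsigma LP+O(\|P\|^2+n^{-3}).
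$$

In particular $P'=O(n)$.

The functions $I_1=\sqrt2\,h(1-\cos\psi)$ and $I_2=-\frac12hb\sin2\psi$ are $O(n^{-4})$. Since $\psi'=b/h$ and $|b'|\le n$, they satisfy
$$I_1'=\varsigma,\qquad I_2'=\varsigma^2-b^2+O(n^{-3}).$$
Define
$$\bar\theta=\theta-I_1A(q)v,\qquad \bar P=P-I_1L(q)P-I_2K(q).$$
These differ from $\theta$ and $P$ by $O(n^{-4})$, and differentiation gives

$$
\bar\theta'=\bar P+O(n^{-3}),\qquad\bar P'=-\gamma\bar P+b^2K(y,\theta)+O(\|\bar P\|^2+n^{-3}).\tag{18}
$$

**Step 3: the phase $\tau\le n^2$.** Here $b=1$ and $\gamma=n$. Thus $\bar P'=-n\bar P+O(1)$, and so $\bar P=O(n^{-1})$. In particular $\|P\|<1$ for large $n$.

The variable $z=\bar\theta+\bar P/n$ satisfies

$$
z=\theta+O(n^{-2}),\qquad nz'=K(y,\theta)+O(n^{-2}).
$$

For large $n$ it lies in a fixed compact neighborhood of $\Omega$ in $\Theta$. By (A1), $n\frac{d}{d\tau}V(z)\le-cV(z)+O(n^{-2})$. Therefore

$$
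V(\theta)\le e^{-c\tau/n}\,V(\theta(t_n))+O(n^{-2}).\tag{19}
$$

This phase lasts at most $1/(n\omega_n)\le n^{-4}$ in the original time, so $\varphi_1$ changes by $O(n^{-4})$. By (13) and (19),

$$
\varphi_1V(\theta)\le1-\frac\mu{\sqrt{n-1}}+O(n^{-2})<1-\frac\mu{\sqrt n}
$$

for large $n$, because the two levels differ by at least $\mu/(2n^{3/2})$. Hence the stage does not end in this phase. At $\tau=n^2$ we have $V(\theta)=O(n^{-2})$. Since $V$ dominates a positive multiple of $\|\theta\|^2$ on $\Omega$, it follows that $(\bar\theta,\bar P)=O(n^{-1})$ at that moment.

**Step 4: the phase $\tau\ge n^2$.** Put $x=(\xi,\eta)=\sqrt n\,(\bar\theta,\bar P)$ and $W=\frac12V''(0)$. At $\tau=n^2$ we have $x=O(n^{-1/2})$ and $\zeta=0$. While $\|x\|\le1$, Taylor's theorem gives, uniformly as $n\to\infty$,

$$
\sqrt n\,K(y,\theta)=\Lambda(y)\xi+o(1),\qquad nV(\theta)=\xi^\top W\xi+o(1).
$$

By (18) and (8), the pair $(x,\zeta)$ thus satisfies (10) with errors $o(1)$. By (17), $(y-I_1v)'=O(n^{-3})$, so $\Lambda(y)$ varies by $o(1)$ on $\tau$-intervals of fixed length.

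For large $n$, Lemma 3.1 applies with $\mathcal L=\Lambda(\mathcal Y)$ and gives $\|x\|<1$. Then $P=O(n^{-1/2})$, so the restriction $\|P\|\le1$ never becomes active. Moreover $\varphi_1V(\theta)=O(n^{-1})$. Neither event in (9) occurs, and the stage lasts forever. ∎

## 4. Necessity of the assumptions and size of the input

The impossibility statements in this section concern arbitrary locally bounded inputs. In particular, they apply to controllers that know the model and the whole future.

We first show that, for one input, (A1) is necessary up to strictness.

**Proposition 4.1.** *Let $m=1$, fix any bounded disturbance, and suppose that $V'(\theta^*)K(y^*,\theta^*)>0$ at some $q^*=(y^*,\theta^*)\in\mathbb R\times\Omega$. Then there are a constant reference, constant funnels and an initial state satisfying (3) for which no input maintains (3) on $\mathbb R_{\ge0}$.*

*Proof.* For $m=1$ we have $\dot q=\dot yX+(0,p)$. Near $q^*$, (4) gives
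$$\dot p=\dot y^2K+\dot yLp+O(1+|\dot y|+\|p\|^2).$$
Since $X$ is transversal to $\{y=y^*\}$, integration along its flow yields $\mathcal C^1$ maps $\chi(q)\in\mathbb R^k$ and $R(q)\in\mathbb R^{k\times k}$ near $q^*$ with
$$\chi'[X]=0,\qquad R'[X]=-RL,\qquad \chi(y^*,\theta)=\theta,\qquad R(y^*,\theta)=I.$$
Put $\pi=Rp$ and $K^*=K(q^*)\neq0$. Let $\rho>0$ be small, and use $|\dot y|\le\rho\dot y^2+1/\rho$. For $\|q-q^*\|\le\rho$ we obtain

$$
\dot\chi=\pi+O(\rho\|\pi\|),\qquad\dot\pi=\dot y^2K^*+O\big(\rho\dot y^2+\|\pi\|^2+\rho^{-1}\big),\tag{20}
$$

with constants independent of $\rho$ and of the input.

Choose $y_{\rm ref}=y^*$, $\varphi_0=\rho^{-2}$ and $\varphi_1=1/V(\theta^*)$. Take the initial state
$$y=y^*,\qquad\dot y=0,\qquad\theta=\theta^*-\rho^2K^*,\qquad p=K^*/\rho.$$
Then (3) holds at $t=0$. Suppose that it holds for all $t$, and set
$$s(t)=\rho^{-1}+\int_0^t\dot y^2,\qquad\ell(t)=\int_0^ts,\qquad \ell_0=\frac{\rho}{2\|K^*\|}.$$
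As $s$ is nondecreasing, $\int_0^ts^2\le s\ell$. Also $\rho^{-1}\le s^2$.

As long as $\ell\le\ell_0$, $\|q-q^*\|\le\rho$ and $\|\pi\|\le2\|K^*\|s$, integration of (20) gives

$$
\pi=sK^*+O(\rho s),\qquad\theta=\chi+O(\rho^2)=\theta^*+\ell K^*+O(\rho^2).
$$

For small $\rho$, the last two conditions therefore hold strictly until $\ell=\ell_0$, which happens in finite time. At that time
$$V(\theta)=V(\theta^*)+\ell_0V'(\theta^*)K^*+O(\rho^2)>V(\theta^*),$$
contradicting (3). ∎

Next, no weaker condition on the matrix $\Lambda$ can replace (A2).

**Proposition 4.2.** *Suppose that $\Lambda\in\mathbb R^{k\times k}$ does not have $k$ distinct negative eigenvalues. Then the system*
$$\ddot y=u,\qquad\ddot\theta=\dot y^2\Lambda\theta+\dot\theta,$$
*which is of the form (1) with $K=\Lambda\theta$, has arbitrarily small initial states from which $(\theta,\dot\theta)$ is unbounded for every input.*

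*Proof.* It suffices to find a nonzero bilinear form $H(\theta,\dot\theta)$ with $\dot H\ge H$ along all solutions, and to start with $H>0$. There are three cases.

If $c^\top\Lambda=\nu c^\top$ with $c\ne0$ and real $\nu\ge0$, take $\xi=c^\top\theta$ and $H=\xi\dot\xi$. Then $\dot H=H+\dot\xi^2+\nu\dot y^2\xi^2$.

If $c^\top\Lambda=\nu c^\top$ with $\operatorname{Im}\nu>0$, take $\xi=c^\top\theta\in\mathbb C$ and $H=\operatorname{Im}(\bar\xi\dot\xi)$. Then $\dot H=H+\dot y^2|\xi|^2\operatorname{Im}\nu$.

If $\nu$ is a multiple real eigenvalue, there are independent $c_1,c_2$ with $c_1^\top\Lambda=\nu c_1^\top$ and $c_2^\top\Lambda=\nu c_2^\top+\iota c_1^\top$, where $\iota\in\{0,1\}$. Take $\xi_i=c_i^\top\theta$ and $H=\xi_1\dot\xi_2-\xi_2\dot\xi_1$. Then $\dot H=H+\iota\dot y^2\xi_1^2$. ∎

Finally, we determine how the input depends on the width of the funnel.

**Theorem 4.3.** *In Theorem 3.2, fix all data except $\varphi_0$, and assume $e(0)=\dot e(0)=0$. Let $\varphi_0\equiv1/\varepsilon$ with $\varepsilon\in(0,1]$.*

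1. *With $\kappa=\frac12$, $\lambda=1$ and $\delta=\varepsilon/4$, the controller satisfies $\|\dot q\|_\infty\le C$ and $\|u\|_\infty\le C/\varepsilon$, where $C$ is independent of $\varepsilon$.*
2. *Let $(\theta^\circ,p^\circ)$ solve (4) with $y=y_{\rm ref}$ from the given initial state. Suppose that it exists on $[0,T]$ and that $\varphi_1(T)V(\theta^\circ(T))>1$. Then there is $c>0$ such that, for all small $\varepsilon$, every input maintaining (3) satisfies $\|u\|_\infty\ge c/\varepsilon$.*

*Proof.* 1. The constants in Steps 2–4 depend on $\varepsilon$ only through $\mathcal Y$, the bounds (15) and the inequality $\delta\le1$. All of these are uniform for $\varepsilon\le1$. Hence the number of stages is bounded independently of $\varepsilon$, and so are $\omega$ and $\dot q$. By (8), $\ddot w=O(1/\delta)$, and thus $g=O(1/\varepsilon)$. Now $a=0$, $u(0)=0$, and $\|u\|$ is an increasing function of $s$. So (16) gives $\|u\|\le\|g\|_\infty/\gamma_0$.

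2. Otherwise there are $\varepsilon_j\to0$ and successful inputs $u_j$ with $\varepsilon_j\|u_j\|_\infty\to0$. Fix a small $\rho>0$. Let $[0,T_j]\subseteq[0,T]$ be maximal such that $\|\dot e\|\le1$ and $\|(\theta,p)-(\theta^\circ,p^\circ)\|\le\rho$ on it. There $\|\ddot e\|\le C(1+\|u_j\|_\infty)$.

Each component $e_i$ is monotone since the last zero of $\dot e_i$. Integrating $\frac d{dt}\dot e_i^2=2\ddot e_i\dot e_i$ from that zero gives
$$\dot e_i^2\le4\varepsilon_jC(1+\|u_j\|_\infty)\to0.$$
Since (4) involves $y$ and $\dot y$ but not $\ddot y$, Gronwall's lemma shows that $(\theta,p)-(\theta^\circ,p^\circ)\to0$ uniformly on $[0,T_j]$. Hence $T_j=T$ for large $j$, and (3) fails at $T$, a contradiction. ∎

## 5. Manipulators with passive joints

Consider a planar chain of rigid links $i=0,\dots,k$ with lengths $l_i>0$ and absolute angles $\alpha_i$. Link $0$ is pinned at one end and driven there by the torque $u$. The other $k\ge1$ joints are passive.

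The links are *slender*. This means that the mass of link $i$ is a finite measure $m_i$ on the segment between its ends, parameterized by $s\in[0,1]$, with $m_i((0,1))>0$. The force $F$ is arbitrary within the class in (2). We use the coordinates

$$
y=\frac{\sum_il_i\alpha_i}{\sum_il_i},\qquad\theta_i=\alpha_i-\alpha_0\quad(i=1,\dots,k).
$$

Thus $y$ is the polar angle of the end effector, linearized about the straight configuration, as in [7].

A matrix is *totally nonnegative* (TN) if all its minors are nonnegative. Let $J=\operatorname{diag}(1,-1,1,\dots)$. We use the following classical facts [11].

- Products and submatrices of TN matrices are TN. So are triangular matrices of ones, and symmetric positive semidefinite tridiagonal matrices with nonnegative entries.
- If $G$ is invertible and TN, then so is $JG^{-1}J$.
- An invertible TN matrix has positive eigenvalues. They are simple if all entries adjacent to the diagonal are positive.

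**Theorem 5.1.** *For every $k\ge1$ and every chain of slender links, $(-1)^k\Gamma>0$ near $\theta=0$, the field $K$ is independent of $y$, $K(0)=0$, and $\Lambda$ has $k$ distinct negative eigenvalues.*

*Let $W$ solve $W\Lambda+\Lambda^\top W=-\beta I$ with $\beta>0$ sufficiently large. Then $V(\theta)=\theta^\top W\theta$ satisfies (A1), and Theorem 3.2 applies with $u$ replaced by $(-1)^ku$. The function $V$ depends only on the lengths and mass distributions.*

*Proof.* **Step 1: the inertia matrix.** Let $x_i\in\mathbb R^2$ be the far end of link $i$, and put $x_{-1}=0$. Twice the kinetic energy is

$$
\sum_i\int\|(1-s)\dot x_{i-1}+s\dot x_i\|^2\,dm_i(s)=\sum_{i,j}G_{ij}\,\dot x_i^\top\dot x_j.
$$

The matrix $G$ is tridiagonal, with $G_{i-1,i}=\int s(1-s)\,dm_i>0$. It is positive definite, because zero energy forces $\dot x_0=0$, then $\dot x_1=0$, and so on.

Let $S_{ij}=l_j$ for $j\le i$ and $S_{ij}=0$ otherwise. In the coordinates $\alpha$ we have $B=\mathbf e_0$, the first unit vector, and

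$$
M_{ij}(\alpha)=M^0_{ij}\cos(\alpha_i-\alpha_j),\qquad M^0=S^\top GS.
$$

The matrix $M^0$ is TN and has positive entries. As $M$ depends only on $\theta$, so does $K$.

Put $Y=(M^0)^{-1}\mathbf e_0$. Then $GSY=\mathbf e_0/l_0$. The matrix $JGJ$ is positive definite and irreducible with nonpositive off-diagonal entries, so its inverse has positive entries. Therefore $(SY)_i$ has sign $(-1)^i$. The same holds for $l_iY_i=(SY)_i-(SY)_{i-1}$, where $(SY)_{-1}=0$. In particular $\Gamma(0)=(SY)_k/\sum_il_i$ has sign $(-1)^k$.

**Step 2: a formula for $\Lambda$.** Let $Z_{ij}=Y_iM^0_{ij}Y_j$. Rows $1,\dots,k$ of $Z$ sum to zero, because $M^0Y=\mathbf e_0$. The submatrix $\tilde Z=(Z_{ij})_{i,j\ge1}$ is positive definite. With $\theta_0=0$, expansion of $U=\mathbf e_0^\top M^{-1}\mathbf e_0$ gives

$$
U-U(0)=\tfrac12\sum_{i,j}Z_{ij}(\theta_i-\theta_j)^2+O(\|\theta\|^4)=-\theta^\top\tilde Z\theta+O(\|\theta\|^4).\tag{21}
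$$

By (5), $K(0)=0$.

Define two square matrices of order $k+1$:

- $\mathcal A$ consists of rows $1,\dots,k$ of $M^0$, followed by $l^\top=(l_0,\dots,l_k)$;
- $\mathcal B$ consists of rows $1,\dots,k$ of $Z$, followed by a zero row.

With $\tilde S=(S_{ij})_{i,j\ge1}$ we have
$$\mathcal A=\operatorname{diag}(\tilde S^\top,1)\,\hat G\,S,$$
where $\hat G$ consists of rows $1,\dots,k$ of $G$ followed by $(0,\dots,0,1)$. The matrix $\hat G$ is upper triangular with positive diagonal, and each of its minors is $0$, $1$ or a minor of $G$. So $\mathcal A$ is invertible and TN.

Let $\Delta$ be the linear map $\alpha\mapsto\theta$. For a force $F$, the vector $\Pi M^{-1}F$ is the acceleration $\ddot\theta$ that $F$ produces from rest when $u$ enforces $\ddot y=0$. At $\theta=0$ it equals $\Delta\mathcal A^{-1}(F_1,\dots,F_k,0)^\top$. Since $\mathcal B\alpha=(\tilde Z\Delta\alpha,0)$, equations (5) and (21) yield

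$$
\Gamma(0)^2\Lambda\Delta=\Delta\mathcal A^{-1}\mathcal B.\tag{22}
$$

The kernel of $\Delta$ is spanned by $\mathbf 1=(1,\dots,1)^\top$, and $\mathcal B\mathbf 1=0$. So the eigenvalues of $\mathcal A^{-1}\mathcal B$, with multiplicity, are $0$ and those of $\Gamma(0)^2\Lambda$.

The matrix $\Lambda$ is invertible. Indeed, if $\Lambda\theta=0$, then $\mathcal A^{-1}(\tilde Z\theta,0)$ is a multiple of $\mathbf 1$ that is annihilated by $l^\top$. It therefore vanishes, and so does $\theta$.

**Step 3: total positivity.** The matrix $\mathcal A_+=J\mathcal A^{-1}J$ is invertible and TN. Row $i$ of $Z$ is row $i-1$ of $\mathcal B$, and $Y_i$ has sign $(-1)^i$. Hence the first $k$ rows of $\mathcal B_+=-J\mathcal BJ$ have the positive entries $|Y_i|M^0_{ij}|Y_j|$, and $\mathcal B_+$ is TN.

Now $-\mathcal A^{-1}\mathcal B$ is similar to the TN matrix $\mathcal B_+\mathcal A_+$, whose last row is zero. The leading $k\times k$ block of this product therefore has the eigenvalues of $-\Gamma(0)^2\Lambda$. This block is invertible and TN. Its entries are positive, because $\mathcal A_+$ is nonnegative and has no zero column. So its eigenvalues are positive and simple.

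Finally, $\theta^\top(W/\beta)\theta$ is a quadratic Lyapunov function for $\Lambda$ that does not depend on $\beta$. It satisfies the inequality in (A1) on a neighborhood of $0$, and this neighborhood contains $\Omega$ for large $\beta$. ∎

**Remark 5.2.** These arms are non-minimum phase. Let $F=-Q\alpha$ come from linear springs of positive stiffness in all passive joints. Then $Q\mathbf 1=0$, the block $(Q_{ij})_{i,j\ge1}$ is positive definite, and $JQJ$ is TN. Form $\mathcal B$ from $Q$ instead of $Z$. The linearized zero dynamics are $\mathcal A\ddot\alpha=-\mathcal B\alpha$ on $\ker l^\top$. As in Steps 2 and 3, $-\mathcal A^{-1}\mathcal B$ has $k$ positive eigenvalues there. So the linearization has $k$ positive real zeros, counted with multiplicity.

If $z$ is one of them, every response of the linearization from rest to a bounded input satisfies $\int_0^\infty e^{-zt}y(t)\,dt=0$. The linearization therefore cannot track, from rest and in a sufficiently narrow funnel, any reference that violates this identity, even with full preview. By Theorem 5.1, the nonlinear arm tracks every such reference in $\mathcal W^{2,\infty}$ with $y_{\rm ref}(0)=0$ in every funnel from $\Phi$, and without preview.

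**Example 5.3.** The arm of [7] has two equal homogeneous links. Up to a constant factor, which does not affect $K$,

$$
M=\begin{bmatrix}\frac43&\frac12\cos\theta\\[2pt]\frac12\cos\theta&\frac13\end{bmatrix},\qquad U=\frac{12}{16-9\cos^2\theta},\qquad\Gamma=-\frac{3(3\cos\theta-2)}{16-9\cos^2\theta}.
$$

Moreover $\Pi M^{-1}F=-12F_1/(3\cos\theta-2)$. So (5) gives

$$
K(\theta)=-\frac{144\sin\theta\cos\theta}{(3\cos\theta-2)^3}.
$$

Assumptions (A1) and (A2) hold with $V=\theta^2/\theta_{\max}^2$ for every $\theta_{\max}\in(0,\arccos\frac23)$. The interval $|\theta|<\arccos\frac23$ is the largest one around $0$ on which the relative degree is two, and it is the domain used in [7].

Theorem 3.2 thus solves the funnel tracking problem of [7] for all references in $\mathcal W^{2,\infty}$ and all funnels in $\Phi$. It does so from every initial configuration in this domain whose error lies in the funnel, and for every initial velocity. Bounded disturbances may act on both joints. The mass, length, stiffness and damping need not be known.

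## 6. Conclusion

For mechanical systems satisfying (A1) and (A2), unstable zero dynamics do not restrict the attainable performance funnels. The controller needs no preview and no model of the forces, and it tolerates bounded disturbances in the unstable internal dynamics. Apart from the sign of the gain, its only prior information is the direction $v$ and the function $V$. For arms with slender links, the same total positivity that produces the unstable zeros also makes the vibration stabilizing.

The result has definite limits. Linear plants have $K=0$ and are not covered. For arms with more than two links we have verified (A1) only near the straight configuration. The input is bounded but oscillatory, and Theorem 4.3 shows that it must be large for narrow funnels whenever exact tracking would violate the bound on $\theta$. The gain schedule in (8) was chosen to keep the proof short, and its constants are very conservative. Input saturation, measurement noise and unmodeled high-frequency modes are not treated.
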